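\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{On the Width at Which Basins Disappear:\\ A Dichotomy for All Continuous Activations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How wide must a neural network be before its loss has no sub-optimal basins, i.e., no compact set-wise strict local minima that miss the global minimum? Li, Ding and Sun proved that $N$ neurons in the last hidden layer suffice for $N$ samples, but did not locate the transition for a given activation. We strengthen both sides of their result. On the positive side, one hidden layer of width $N$, in any position, removes all basins for any continuous activations, any continuous loss and any data. With scalar output, about $N/2$ neurons in the last hidden layer suffice for an explicit class of exceptional activations. On the negative side, every other continuous activation produces sub-optimal strict local minima up to width $N-o(N)$, and up to $N-O(\log N)$ if it is not a polynomial. For sigmoid, tanh, softplus, Swish, GELU and sine, the transition width is exactly $N$ for all large $N$.
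\end{abstract}

\section{Introduction}
Wide networks are easier to train than narrow ones. Li, Ding and Sun \cite{LDS} gave this observation a geometric form. A \emph{basin} is a compact set that is a strict local minimum in the sense of sets, and it is \emph{bad} if it contains no global minimum. Their main theorem says that a deep network with continuous activations and a convex loss has no bad basin on $N$ distinct non-zero inputs, provided that its last hidden layer has at least $N$ neurons. The wide layer may come earlier if the later layers have non-increasing widths and monotone activations.

Which of these conditions are needed? In particular, is $N$ the true threshold for a given activation? The example of width $N-1$ in \cite{LDS} uses an activation designed for the data. For a fixed smooth activation, \cite{LDS} constructs a bad basin only with a single neuron, which leaves the transition anywhere between $2$ and $N$. The survey \cite{survey} points out that a general condition for the existence of bad basins is missing.

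In this work, we determine exactly which architectures exclude bad basins for all activations, and exactly which activations need width $(1-o(1))N$.

\subsection{Main Contributions}
The relevant property of an activation $\sigma$ is the dimension $D(\sigma)$ of the span of its dilates $t\mapsto\sigma(\rho t)$, $\rho>0$. We call $\sigma$ \emph{exceptional} if $D(\sigma)\le2$ or $\sigma$ is a polynomial of degree at most $3$, and \emph{regular} otherwise. Our results are as follows.
\begin{itemize}
\item If any hidden layer has at least $N$ neurons, there is no basin at all (Theorem \ref{thm:wide}). This contains Theorems 2 and 3 of \cite{LDS}, without their pyramid, monotonicity, convexity and data assumptions. The width condition is necessary for every architecture with full-rank inputs (Corollary \ref{cor:arch}).
\item For exceptional activations and scalar output, more than $N/2+1$ neurons in the last hidden layer suffice, at any depth (Theorem \ref{thm:half}). The factor $1/2$ is sharp.
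\item Every regular activation has bad strict local minima up to width $N-o(N)$ (Theorem \ref{thm:regular}). No smoothness is assumed.
\item For non-polynomial analytic activations, other than an exponential plus an affine function, bad strict local minima exist at every width below $N$ once $N$ is large (Theorem \ref{thm:exact}).
\end{itemize}

\subsection{Paper Organization and Notation}
Section \ref{sec:related} discusses earlier work, Section \ref{sec:main} states the results, and Section \ref{sec:idea} outlines the arguments. Sections \ref{sec:pos} and \ref{sec:neg} prove the positive and the negative results, and Section \ref{sec:end} concludes.

We write $\one$ for the all-one vector, $e_a$ for a standard basis vector, $\circ$ for the entrywise product, and $t_+=\max\{t,0\}$. Matrix norms and inner products are the Frobenius ones. Constants in $O(\cdot)$ depend only on the activation.

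\section{Related Works and Discussions}\label{sec:related}
\textbf{Basins.} Set-wise strict local minima come from Josz et al.\ \cite{josz}. The closest work to ours is \cite{LDS}. Besides the results above, it shows that positively homogeneous activations never produce basins, and that piecewise linear activations that vanish near the origin produce bad basins up to width $(N-1)/2$. Its constructions have one-dimensional inputs, whereas ours let the input dimension grow slowly with $N$.

\textbf{Spurious valleys.} Venturi, Bandeira and Bruna \cite{venturi} exclude spurious valleys for one hidden layer of width $N$. Nguyen \cite{nguyen19} treats deep networks with a wide layer followed by a pyramid, under conditions on the activation such as strict monotonicity and surjectivity, and also proves that their valleys are unbounded. Connected sublevel sets are obtained in \cite{nguyen19,nguyen21}. Valleys may be unbounded, so excluding them is a stronger conclusion than excluding bad basins. Our positive theorems use compactness in an essential way and make no claim about unbounded valleys. Our negative theorems give strict local minima, and hence valleys as well.

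\textbf{Sub-optimal local minima.} Bad local minima are known for single neurons \cite{auer}, for a ReLU population loss \cite{safran}, and for arbitrarily wide networks \cite{ding,petzka,CK}. Christof \cite{christof} relates spurious minima to the existence of unrealizable labels. Minima obtained by duplicating neurons lie on plateaus \cite{petzka,plateau} and cannot belong to a basin (Lemma \ref{lem:rank}). The difficulty in our setting is to trap almost $N$ linearly independent neurons at once.

\textbf{Borrowed ideas.} We follow \cite{venturi,nguyen19} in moving along the kernel of a rank-deficient layer, and \cite{nguyen19} in compensating a change of one layer by another. The choice of labels in Proposition \ref{prop:wells} is that of \cite[Proposition 4]{LDS}. Exactly fitted samples are also used to stabilize a stationary point in \cite{tang}, for a polynomial network.

\section{Settings and Main Theorems}\label{sec:main}
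We use the bias-free model of \cite{LDS}. The inputs are the columns of $X\in\R^{d_0\times N}$, and the labels form $Y\in\R^{d_{H+1}\times N}$. With $H\ge1$ hidden layers and weights $W_h\in\R^{d_h\times d_{h-1}}$, put
\[
T_0=X,\qquad Z_h=W_hT_{h-1}\ \ (1\le h\le H+1),\qquad T_h=\sigma_h(Z_h)\ \ (1\le h\le H).
\]
The empirical loss is $E(W)=l(Y,Z_{H+1})$. Throughout, the activations $\sigma_h$ and the function $l(Y,\cdot)$ are continuous.

\begin{definition}[Basin \cite{josz,LDS}]
A non-empty compact set $K$ is a \emph{basin} of $f:\R^p\to\R$ if there is $\varepsilon>0$ such that $f(\theta)<f(\theta')$ whenever $\theta\in K$ and $0<\operatorname{dist}(\theta',K)\le\varepsilon$. It is \emph{bad} if it contains no global minimizer of $f$.
\end{definition}
In particular, a strict local minimum that is not global is a bad basin.

\subsection{Positive Results}
\begin{theorem}\label{thm:wide}
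If $d_h\ge N$ for some $1\le h\le H$, then $E$ has no basin, bad or otherwise.
\end{theorem}

For some activations, half of this width is enough.

\begin{definition}
The \emph{dilation rank} of a continuous $\sigma:\R\to\R$ is
\[
D(\sigma)=\dim\operatorname{span}\{t\mapsto\sigma(\rho t):\rho>0\}\in\{0,1,2,\dots,\infty\}.
\]
We call $\sigma$ \emph{exceptional} if $D(\sigma)\le2$ or $\sigma$ is a polynomial of degree at most $3$. Otherwise it is \emph{regular}.
\end{definition}
ReLU, $t_++t_+^2$ and $t\log|t|$ are exceptional. For an analytic function, $D(\sigma)$ is the number of non-zero Taylor coefficients at $0$. A piecewise linear function with a breakpoint away from $0$, such as hard tanh or ReLU6, has $D(\sigma)=\infty$, because dilation moves the breakpoint continuously.

\begin{theorem}\label{thm:half}
If $d_{H+1}=1$, $\sigma_H$ is exceptional and $d_H>N/2+1$, then $E$ has no basin.
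\end{theorem}

\subsection{Negative Results}
In this part all layers share one activation $\sigma$, and the loss is $E=\frac12\|Z_{H+1}-Y\|^2$.

\begin{definition}
The \emph{transition width} $m^*(\sigma,N)$ is the least $m\ge1$ such that no network with scalar output and $d_H\ge m$ has a bad basin on any $N$ samples. The depth, the input dimension and the other widths are arbitrary.
\end{definition}
Bad basins persist under small changes of the data (Lemma \ref{lem:basic}). Hence ``any samples'' may be replaced by ``generic samples'', as in \cite{LDS}. For the same reason, each construction below gives a bad basin on an open set of data.

\begin{theorem}\label{thm:regular}
Let $\sigma$ be regular. Put $\beta(N)=N^{1/k}$ if $\sigma$ is a polynomial of degree $k$, and $\beta(N)=\log N$ if it is not a polynomial. There is $C=C(\sigma)$ with the following property. For all $N\ge2$ and $1\le m\le N-C\beta(N)$, there are $N$ samples, of input dimension $O(\beta(N))$, on which the network with one hidden layer of width $m$ and scalar output has a bad strict local minimum.
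\end{theorem}

For analytic activations the gap closes.

\begin{theorem}\label{thm:exact}
Let $\sigma$ be real analytic on $\R$ and not a polynomial, and suppose that $\sigma''$ is not of the form $be^{ct}$. There is $N_0=N_0(\sigma)$ with the following property. For all $N\ge N_0$ and $1\le m\le N-1$, there are $N$ samples, of input dimension $O(\log N)$, on which the network with one hidden layer of width $m$ and scalar output has a bad strict local minimum.
\end{theorem}

Theorems \ref{thm:wide}--\ref{thm:exact} give the following dichotomy, which is detailed in Table \ref{tab}.

\begin{corollary}\label{cor:dich}
Let $\sigma$ be any continuous function. If $\sigma$ is regular, then $m^*(\sigma,N)/N\to1$. Otherwise $m^*(\sigma,N)\le N/2+2$. For sigmoid, tanh, softplus, Swish, GELU and sine, $m^*(\sigma,N)=N$ for all large $N$.
\end{corollary}

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
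\toprule
Activation & Bound in \cite{LDS} & This work\\
\midrule
as in Theorem \ref{thm:exact} & $m^*>1$ if $\sigma(0)\sigma'(0)\sigma''(0)\ne0$ & $m^*=N$ for large $N$\\
non-zero, piecewise linear, $0$ near $0$ & $m^*>(N-1)/2$ & $m^*=N-O(\log N)$\\
regular, non-polynomial & $m^*\le N$ & $m^*=N-O(\log N)$\\
regular, polynomial of degree $k$ & $m^*\le N$ & $m^*=N-O(N^{1/k})$\\
exceptional & $m^*\le N$ & $m^*\le N/2+2$\\
\bottomrule
\end{tabular}
\caption{Bounds on the transition width. Example \ref{ex:half} attains the last bound up to $O(\log N)$.}\label{tab}
\end{table}

Finally, we show that no combination of narrower layers can replace the wide layer in Theorem \ref{thm:wide}.

\begin{theorem}\label{thm:deep}
Suppose that $X$ has rank $d_0$ and distinct non-zero columns, and that $d_h\le N-1$ for all $1\le h\le H$. Then there are a polynomial activation and labels $Y$ for which $E$ has a bad strict local minimum.
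\end{theorem}

Together with Theorem \ref{thm:wide} and Lemma \ref{lem:rank}, this classifies all architectures.

\begin{corollary}\label{cor:arch}
Fix $X$ with distinct non-zero columns, and fix the widths. The loss has no bad basin for all continuous activations and all labels if and only if $\operatorname{rank}X<d_0$ or $\max_{1\le h\le H}d_h\ge N$.
\end{corollary}

\section{Main Idea and Proof Sketch}\label{sec:idea}
\subsection{Constant-Loss Motions Destroy Basins}
The proof in \cite{LDS} builds decreasing paths for analytic activations and passes to a limit. We use a shorter argument. A basin is compact and absorbs every nearby point of equal loss, so it cannot exist if some quantity can always be increased at constant loss. A layer of width $N$ provides such a motion. For an exceptional activation, each neuron supplies two linear degrees of freedom instead of one, which halves the required width.

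\subsection{Trapping Many Neurons With Few Residuals}
A \emph{ridge sum} with $g$ terms is a function
\[
\phi(w)=\sum_{i=1}^g r_i\,\sigma(x_i^\top w)=r^\top\gamma(w),\qquad \gamma(w)=\big(\sigma(x_i^\top w)\big)_{i=1}^g .
\]
We call $\gamma(w)$ the \emph{feature vector} of $w$. A \emph{zero well} of $\phi$ is a strict local minimizer at which $\phi=0$. If the $x_i$ are the inputs and $r$ is the residual, each zero well can trap one neuron. The negative results then follow in three steps.

\textbf{Step 1}: Zero wells with independent feature vectors give a bad strict local minimum. Adding samples with zero residual raises the rank of these vectors.

\textbf{Step 2}: A regular activation admits a ridge sum with two zero wells. A sum of $n$ copies has $O(n)$ terms and $2^n$ zero wells. For non-polynomial $\sigma$, all but $O(\log N)$ samples can therefore be used to raise the rank.

\textbf{Step 3}: For analytic activations, we couple several copies weakly, so that the feature vectors of their minima affinely span the whole space. We then combine positive and negative minimum values so that they cancel. This loses only the one unavoidable dimension $r$.

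\section{Formal Proof of Positive Results}\label{sec:pos}
\subsection{Proof of Theorem \ref{thm:wide}}
We begin with two basic facts. The second is a form of the closedness property in \cite{josz} and \cite[Proposition 3]{LDS}.

\begin{lemma}\label{lem:basic}
Let $K$ be a basin of a continuous function $f$, with constant $\varepsilon$.
\begin{enumerate}
\item[(a)] If $\theta\in K$, $\|\theta'-\theta\|\le\varepsilon$ and $f(\theta')=f(\theta)$, then $\theta'\in K$. Hence a path on which $f$ is constant stays in $K$ if it meets $K$.
\item[(b)] If $K$ is bad and continuous functions $f_j$ converge to $f$ uniformly on compact sets, then $f_j$ has a bad basin for all large $j$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first claim in (a) follows from the definition. It shows that the set of times at which the path is in $K$ is open, and this set is also closed.

For (b), let $B=\{\theta:\operatorname{dist}(\theta,K)\le\varepsilon\}$. There is $\theta^*$ with $f(\theta^*)<\min_Bf<\min_{\partial B}f$. The same inequalities hold for $f_j$ when $j$ is large. The minimizers of $f_j$ over $B$ then form a compact subset of the interior of $B$, and this set is a bad basin.
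\end{proof}

\begin{lemma}\label{lem:rank}
At every point of a basin of $E$, the matrices $T_0,\dots,T_H$ have full row rank, and every entry of $W_{H+1}$ is non-zero if $d_{H+1}=1$.
\end{lemma}
\begin{proof}
If $a^\top T_h=0$ with $a\ne0$, then adding multiples of $a^\top$ to a row of $W_{h+1}$ does not change the output. If the $i$-th output weight is zero, then changing the $i$-th row of $W_H$ does not change the output. In either case the basin contains a line by Lemma \ref{lem:basic}(a), contradicting compactness.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:wide}]
Suppose that $K$ is a basin. By Lemma \ref{lem:rank}, $d_h=N$ and $T_h$ is invertible on $K$. Choose a point of $K$ at which the entry $(W_h)_{1,1}$ is largest. Increase this entry by a small $\tau>0$, and let $T_h(\tau)$ be the new output of layer $h$. It is still invertible. Replace $W_{h+1}$ by $W_{h+1}T_hT_h(\tau)^{-1}$. Then $Z_{h+1}$ is unchanged, and so is the loss. The new point tends to the old one as $\tau\to0$, so it lies in $K$ for small $\tau$ by Lemma \ref{lem:basic}(a). This contradicts maximality.
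\end{proof}

\subsection{Proof of Theorem \ref{thm:half}}
\begin{lemma}\label{lem:count}
Let $d_{H+1}=1$, and let $K$ be a basin of $E$. Let $P$ be a continuous map from $\R^q$ to the weights such that $K'=P^{-1}(K)$ is non-empty and compact. Suppose that the network output at $P(\pi)$ is $b+L\Psi(\pi)$, where $b\in\R^N$, $L:\R^q\to\R^N$ is linear, and $\Psi:\R^q\to\R^q$ is smooth with invertible Jacobian on $K'$. Then $q\le N$.
\end{lemma}
\begin{proof}
Otherwise there is $\xi\ne0$ with $L\xi=0$. Choose $\pi\in K'$ maximizing $\xi^\top\Psi(\pi)$. For small $\tau>0$, the inverse function theorem gives $\pi'$ near $\pi$ with $\Psi(\pi')=\Psi(\pi)+\tau\xi$. The output is unchanged, so $\pi'\in K'$ by Lemma \ref{lem:basic}(a). This contradicts maximality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:half}]
Write $\sigma=\sigma_H$ and $m=d_H\ge2$. Suppose that $K$ is a basin, and fix a point of $K$. Let $v_i$ be its output weights and $w_i^\top$ the rows of $W_H$. The output is $\sum_iv_i\sigma(w_i^\top T_{H-1})$. We vary only the $v_i$ and $w_i$.

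\textbf{Case 1}: $\sigma$ is a polynomial of degree at most $3$. Form $\lfloor m/2\rfloor$ pairs of neurons. The two rows $w,w'$ of a pair are distinct by Lemma \ref{lem:rank}. Replace them by $w+s(w'-w)$ and $w+t(w'-w)$, with output weights $\alpha$ and $\beta$. The contribution of the pair is then a linear function of
\[
(\alpha s^j+\beta t^j)_{j=0}^3\in\R^4 .
\]
The Jacobian determinant of this map of $(\alpha,\beta,s,t)$ is $\pm\alpha\beta(s-t)^4$, which is non-zero on $K$ by Lemma \ref{lem:rank}. The parametrization is affine and injective, so the preimage of $K$ is compact. Lemma \ref{lem:count} gives $2m-2\le4\lfloor m/2\rfloor\le N$, a contradiction.

In the remaining cases $D(\sigma)\le2$. Let $U$ be the span of the dilates of $\sigma$. The operators $(S_uf)(t)=f(e^ut)$ form a continuous one-parameter group on the finite-dimensional space $U$. Hence $S_u=\exp(uA)$ for a linear operator $A$.

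\textbf{Case 2}: $D(\sigma)=2$ and $\sigma(0)=0$. Replace $(v_i,w_i)$ by $(\alpha_i,e^{u_i}w_i)$. No row of $W_H$ vanishes on $K$, since $T_H$ would then have a zero row. The row norms are thus bounded above and away from zero on $K$, so the set of $(\alpha,u)\in\R^{2m}$ that give points of $K$ is compact.

The output is a linear function of $(\alpha_iS_{u_i}\sigma)_{i=1}^m\in U^m$. The functions $\sigma$ and $A\sigma$ are independent, as otherwise $D(\sigma)\le1$. Therefore $(\alpha_i,u_i)\mapsto\alpha_iS_{u_i}\sigma$ has invertible Jacobian when $\alpha_i\ne0$, which holds on $K$. Lemma \ref{lem:count} gives $2m\le N$, a contradiction.

\textbf{Case 3}: $D(\sigma)\le1$, or $D(\sigma)=2$ and $\sigma(0)\ne0$. The constant $\sigma(0)$ is the pointwise limit of $S_u\sigma$ as $u\to-\infty$, so it belongs to $U$. Thus $\tilde\sigma=\sigma-\sigma(0)$ lies in the invariant subspace $\{f\in U:f(0)=0\}$, which has dimension at most $1$. It follows that $\tilde\sigma(\rho t)=\rho^p\tilde\sigma(t)$ for some $p$ and all $\rho>0$. By continuity at $0$, we may take $p>0$.

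Put $v_1(\tau)=(1-\tau)v_1$ and $v_2(\tau)=v_2+\tau v_1$, and multiply $w_i$ by $(v_i/v_i(\tau))^{1/p}$ for $i=1,2$. This defines a path of constant output on $[0,\tau^*)$, where $\tau^*\in(0,1]$ is the first zero of $v_1(\tau)v_2(\tau)$. The path stays in $K$. By compactness, $K$ contains a point with a zero output weight, contradicting Lemma \ref{lem:rank}.
\end{proof}

\section{Formal Proof of Negative Results}\label{sec:neg}
\subsection{From Zero Wells to Bad Basins (Step 1)}
\begin{proposition}\label{prop:wells}
Let $\phi$ be a ridge sum on $\R^d$ with $g$ terms, and let $\mathcal W$ be a finite set of its zero wells. Let $p$ be the rank of their feature vectors, and let $S$ be the dimension of the span of the functions $x\mapsto\sigma(x^\top w)$, $w\in\mathcal W$. Suppose that
\[
N\ge g,\qquad 1\le m\le\min\{S,\;N-g+p\}.
\]
Then there are $N$ samples with inputs in $\R^d$ on which the network with one hidden layer of width $m$ and scalar output has a bad strict local minimum.
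\end{proposition}
\begin{proof}
The vectors $(\sigma(x^\top w))_{w\in\mathcal W}$, $x\in\R^d$, span a space of dimension $S$. As long as the rank of the feature vectors is below $S$, we can therefore raise it by appending a term with coefficient zero. After appending $N-g$ terms, we have $\phi=r^\top\gamma$ with $N$ terms, and wells $w_1,\dots,w_m$ with independent $\gamma(w_i)$.

Take $x_1,\dots,x_N$ as inputs. Put $\hat y=\sum_i\gamma(w_i)$, and take the labels $y=\hat y-Mr$ with $M>0$. For weights $(v',w')$ with output $\hat y'=\sum_iv_i'\gamma(w_i')$, the identity $r^\top\hat y=0$ gives
\begin{equation}\label{eq:diff}
E(v',w')-E(\one,w)=\tfrac12\|\hat y'-\hat y\|^2+M\sum_{i=1}^mv_i'\,\phi(w_i').
\end{equation}
Near $(\one,w)$, the second term is positive unless $w'=w$. If $w'=w$, it vanishes, and the first term is positive unless $v'=\one$. So $(\one,w)$ is a strict local minimum.

Now choose $w_1'$ with $\phi(w_1')>0$, and take $v'=-e_1$. The first term does not depend on $M$, so \eqref{eq:diff} is negative for large $M$. Hence the minimum is not global.
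\end{proof}

\subsection{Proof of Theorem \ref{thm:regular} (Step 2)}
For a merely continuous activation, the minimizers of a ridge sum may form a complicated set. The next lemma reduces such a set to a point.

\begin{lemma}\label{lem:sharpen}
Let $B\subset(0,\infty)^d$ be a compact box. Let $f,f_0$ be ridge sums such that $f_0>0$ on $B$, $f>0$ on $\partial B$, and $\min_Bf<0$. Then there are $c>0$ and $p,q\in B$ such that the ridge sum
\[
\phi(w)=(f+cf_0)(p\circ w)+(f+cf_0)(q\circ w)
\]
has a zero well at $\one$.
\end{lemma}
\begin{proof}
Let $c=-\min_B(f/f_0)>0$. Then $f+cf_0\ge0$ on $B$, and its zero set in $B$ is a non-empty compact subset of the interior. Let $p$ and $q$ be the lexicographically smallest and largest points of this set. The function $\phi$ is a ridge sum, because $x^\top(p\circ w)=(p\circ x)^\top w$. It is non-negative near $\one$, and $\phi(\one)=0$.

Suppose that $\phi(w)=0$ with $w$ near $\one$. Then $p\circ w\ge p$ and $q\circ w\le q$ in the lexicographic order. As $p$ and $q$ have positive entries, $w\ge\one$ and $w\le\one$ in that order. Hence $w=\one$.
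\end{proof}

\begin{lemma}\label{lem:radial}
If $D(\sigma)\ge3$, some ridge sum $\psi$ in one variable has a zero well at $1$.
\end{lemma}
\begin{proof}
Let $F$ be the space of ridge sums in one variable, restricted to $(0,\infty)$. Both $\dim F$ and $D(\sigma)$ equal the rank of the kernel $\sigma(xs)$ on $\R\times(0,\infty)$. So $\dim F\ge3$.

We claim that the restriction of $F$ to any open interval has dimension at least $3$. Let $k(\delta)$ be the dimension of the restriction to $(s,e^\delta s)$. It is non-decreasing in $\delta$, and it does not depend on $s$, since $F$ is dilation invariant. If the claim fails, $k$ is constant and at most $2$ on some interval $(0,\delta_0]$. A member of $F$ that vanishes on an interval of logarithmic length $\delta_0/2$ then vanishes on every interval of logarithmic length $\delta_0$ containing it. Repeating this, it vanishes on $(0,\infty)$. Thus $\dim F\le2$, a contradiction.

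Since $\sigma\not\equiv0$, some $f_0(s)=\pm\sigma(x_0s)$ is positive on an open interval $I\subset(0,\infty)$ containing $1$. By the claim, there are $\alpha<\xi<\beta$ in $I$ at which the evaluations on $F$ are independent. Choose $f\in F$ with $f(\alpha)=f(\beta)=1$ and $f(\xi)=-1$, and apply Lemma \ref{lem:sharpen} on $[\alpha,\beta]$.
\end{proof}

We also need to know the span $\mathcal R_n$ of the functions $t\mapsto\sigma(x_0+x^\top t)$ on $\R^n$, where $x_0\in\R$ and $x\in\R^n$. If $\sigma$ is continuous and not a polynomial, then $\mathcal R_n$ is dense in $C(\R^n)$ for uniform convergence on compact sets \cite[Theorem 1]{leshno}. Its members therefore take arbitrary values on any finite set. If $\sigma$ is a polynomial of degree $k$, then $\mathcal R_n$ contains all polynomials of degree at most $k$. Indeed, $\mathcal R_n$ is finite-dimensional, so differentiating in $x$ at $0$ shows that it contains $\sigma^{(|\alpha|)}(x_0)\,t^\alpha$ for every multi-index $\alpha$ and every $x_0$.

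\begin{proof}[Proof of Theorem \ref{thm:regular}]
A regular $\sigma$ is either not a polynomial or has degree at least $4$. In both cases there is a ridge sum $\chi(s,t)$ on $\R^2$ with
\[
\chi(1,t)=(t^2-1)^2-\tfrac12\qquad\text{for }t\in\{\pm\tfrac12,\pm1,\pm2\}.
\]
After averaging with $\chi(s,-t)$, we may assume that $\chi$ is even in $t$. Note that $\chi(1,1)<0$, while $\chi(1,\frac12)>0$ and $\chi(1,2)>0$.

Take $\psi$ and $f_0$ from Lemma \ref{lem:radial} and its proof. Let $B=[1-\delta,1+\delta]\times[\frac12,2]$, with $\delta$ so small that $f_0(s)>0$ on $B$, $\psi(s)>0$ for $0<|s-1|\le\delta$, and $\chi>0$ on the edges $t=\frac12$ and $t=2$. For large $\Lambda$, the ridge sum $f=\chi(s,t)+\Lambda\psi(s)$ is positive on $\partial B$, and $f(1,1)=-\frac12$. Lemma \ref{lem:sharpen} gives a ridge sum $\phi(s,t)$ with a zero well at $(1,1)$. It is even in $t$, so $(1,-1)$ is also a zero well. Its number of terms $g$ depends only on $\sigma$.

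The ridge sum $\sum_{j=1}^n\phi(s,t_j)$ on $\R^{n+1}$ has $gn$ terms. Every point of $\mathcal W=\{1\}\times\{\pm1\}^n$ is a zero well of it. The number $S$ in Proposition \ref{prop:wells} is the dimension of the restriction of $\mathcal R_n$ to $\{\pm1\}^n$. If $\sigma$ is not a polynomial, then $S=2^n$, and we take $n=\lceil\log_2N\rceil$. If $\sigma$ has degree $k$, then $S\ge\binom nk\ge(n/k)^k$ for $n\ge k$, and we take $n=\lceil kN^{1/k}\rceil$. In both cases $S\ge N$, so the proposition applies to every $1\le m\le N-gn$.
\end{proof}

\begin{example}[The factor $1/2$ is sharp]\label{ex:half}
Let $\sigma(t)=t_++t_+^2$, so that $D(\sigma)=2$ and $t_+=2\sigma(t)-\frac12\sigma(2t)$. Then $\phi(s,t)=|t-s|+|t+s|-|t|-s_+$ is a ridge sum with $14$ terms, and it equals $\big||t|-s\big|$ for $s>0$. On $\{s>0\}$, the sum $\sum_{j=1}^n\phi(s,t_j)$ is non-negative and vanishes exactly on the rays through the points of $\{1\}\times\{\pm1\}^n$.

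Choose $m\le2^n$ of these points $w_i$. The $2m$ functions $(x^\top w_i)_+$ and $(x^\top w_i)_+^2$ of $x$ are independent, since their singularities lie on different hyperplanes or have different orders. Append $2m$ terms with coefficient zero on whose inputs they remain independent, and choose labels as in Proposition \ref{prop:wells}. Near $(\one,w)$, the second term of \eqref{eq:diff} is positive unless $w_i'=\rho_iw_i$ for all $i$. In that case the first term vanishes only if $v_i'\rho_i=v_i'\rho_i^2=1$. We obtain a bad strict local minimum whenever $N\ge2m+14n$. Hence $m^*(\sigma,N)=N/2-O(\log N)$.
\end{example}

\subsection{Proof of Theorem \ref{thm:exact} (Step 3)}
In this subsection $\sigma$ satisfies the hypotheses of Theorem \ref{thm:exact}. Its Taylor series $\sum_k s_kt^k$ at $0$ has infinitely many non-zero coefficients.

A \emph{non-degenerate minimum} is a critical point with positive definite Hessian. By the implicit function theorem, such a minimum of a ridge sum persists and moves analytically when the coefficients and inputs are perturbed. We use the envelope identity: the derivative of the minimum value in a parameter is the partial derivative of the ridge sum in that parameter, evaluated at the minimum.

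For $x\in\R^4$ and quadruples $w=(w_a)$, $q=(q_a)$ of points of $\R^4$, let $A(x;w,q)$ be the $4\times3$ matrix with rows
\[
\big(1,\ \ \sigma'(x^\top w_a),\ \ (x^\top q_a)\,\sigma''(x^\top w_a)\big),\qquad a=1,\dots,4 .
\]
Write $e=(e_1,\dots,e_4)$. Let $\Omega$ be the dense open set of $x=(t_1,\dots,t_4)$ with $\sigma'(t_1)\ne\sigma'(t_2)$.

\begin{lemma}\label{lem:indep}
\begin{enumerate}
\item[(a)] For finitely many distinct points $w\in\R^d$ with positive coordinate sums, the functions $x\mapsto\sigma(x^\top w)$ are linearly independent.
\item[(b)] The values, gradients and Hessians at $e_1,\dots,e_4$ of a ridge sum on $\R^4$ with inputs in $\Omega$ can be prescribed arbitrarily.
\item[(c)] If $A(x;e,q)$ has rank at most $2$ for all $x\in\Omega$, then $q=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The points are non-zero and no two are opposite. Choose $x$ such that the numbers $|x^\top w|$ are distinct and non-zero. Restricting a linear relation to the line $\R x$ gives $\sum_w\alpha_w(x^\top w)^k=0$ for infinitely many $k$. If some $\alpha_w\ne0$, the largest corresponding $|x^\top w|$ dominates as $k\to\infty$, which is impossible.

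(b) Otherwise there are constants $\alpha_a$, linear forms $L_a$ and quadratic forms $Q_a$, not all zero, with
\[
\sum_{a=1}^4\big[\alpha_a\sigma(t_a)+L_a(x)\sigma'(t_a)+Q_a(x)\sigma''(t_a)\big]=0
\]
on $\Omega$, and hence on $\R^4$. The homogeneous part of degree $k\ge2$ is
\[
s_k\sum_at_a^{k-2}\big[\alpha_at_a^2+k\,t_aL_a(x)+k(k-1)Q_a(x)\big].
\]
For $k\ge5$, the four summands have no monomial in common. Each bracket therefore vanishes for infinitely many $k$. This forces $Q_a$, $L_a$ and $\alpha_a$ to vanish, a contradiction.

(c) Put $\tau=\sigma'$ and $L_a(x)=x^\top q_a$. By continuity, for all $x$ and all distinct $a,b,c$,
\begin{equation}\label{eq:minor}
\det\big[\,1,\ \tau(t_i),\ L_i(x)\tau'(t_i)\,\big]_{i=a,b,c}=0 .
\end{equation}
On the hyperplane $t_a=t_b$, this determinant is $\pm(L_a-L_b)\,\tau'(t_a)\,(\tau(t_c)-\tau(t_a))$. The last two factors are non-zero on a dense subset of the hyperplane. Hence $L_a-L_b=\kappa_{ab}(t_a-t_b)$ for constants $\kappa_{ab}=\kappa_{ba}$. Summing around each triangle shows that these constants have a common value $\kappa$. So $L_a=\kappa t_a+\lambda(x)$ for one linear form $\lambda$, and \eqref{eq:minor} becomes
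\[
\kappa\det\big[1,\tau(t_i),t_i\tau'(t_i)\big]_{i=a,b,c}+\lambda(x)\det\big[1,\tau(t_i),\tau'(t_i)\big]_{i=a,b,c}=0 .
\]
The functions $1,\tau,\tau'$ are independent, since differentiating a relation would give $\sigma''=be^{ct}$. So the second determinant is not identically zero. Neither determinant involves the fourth variable, and therefore $\lambda$ does not depend on it. Any variable can be the fourth, so $\lambda=0$.

Finally, $1,\tau,t\tau'$ are independent, because $\tau$ has infinitely many non-zero Taylor coefficients and $t\,d/dt$ multiplies the $k$-th one by $k$. So the first determinant is not identically zero, and $\kappa=0$. Thus $q=0$.
\end{proof}

\begin{lemma}\label{lem:base}
There is a ridge sum $\phi=\sum_{k=1}^gr_k\sigma(x_k^\top\,\cdot\,)$ on $\R^4$ with all $r_k\ne0$, having non-degenerate minima $w_1,\dots,w_4$ with $\|w_a-e_a\|<1/10$ and $\phi(w_1)<0<\phi(w_2)$, such that:
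\begin{enumerate}
\item[(i)] $\sigma'(x_k^\top w_1)\ne\sigma'(x_k^\top w_2)$ for every $k$;
\item[(ii)] if $A(x_k;w,q)$ has rank at most $2$ for every $k$, then $q=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma \ref{lem:indep}(b), there is a ridge sum with inputs in $\Omega$ that has non-degenerate minima at the $e_a$, with values of the required signs. The $3\times3$ minors of $A(x;e,q)$ are linear in $q$. By Lemma \ref{lem:indep}(c), their vanishing at finitely many suitable $x\in\Omega$ already forces $q=0$. Append these inputs with coefficient zero. Now (i) and (ii) hold, and both are open conditions on $w$. A small perturbation makes all coefficients non-zero.
\end{proof}

The next lemma is the key step.

\begin{lemma}\label{lem:span}
There is a ridge sum, with $G$ terms say, having $G+2$ non-degenerate minima with positive coordinate sums such that their feature vectors affinely span $\R^G$ and their values include both signs.
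\end{lemma}
\begin{proof}
Start from Lemma \ref{lem:base}. For a coefficient vector $r'$ near $r$, let $w_a(r')$ be the minimum near $w_a$. Take $\nu=2g+1$ variables $w^{(j)}\in\R^4$, indexed modulo $\nu$. Let $\ell$ denote the first coordinate on $\R^4$. Consider the ridge sum
\[
\Phi_{R,\epsilon}=\sum_{j}\sum_{k=1}^gR_{jk}\,\sigma\big(x_k^\top w^{(j)}+\epsilon\,\ell(w^{(j+k)})\big),
\]
which has $G=\nu g$ terms. Let $R_j$ denote the $j$-th row of $R$, and let $R^0$ have all rows equal to $r$.

For $(R,\epsilon)$ near $(R^0,0)$, every word $\omega\in\{1,2,3,4\}^\nu$ gives a non-degenerate minimum near $(w_{\omega_j})_j$. Let $C_\omega(R,\epsilon)$ be its value. Its feature vector is $\nabla_RC_\omega$. The function $C_\omega(R,0)$ is a sum of terms that each depend on one letter of $\omega$, and
\begin{equation}\label{eq:first}
\partial_\epsilon C_\omega(R,0)=\sum_{j,k}R_{jk}\,\sigma'\big(x_k^\top w_{\omega_j}(R_j)\big)\,\ell\big(w_{\omega_{j+k}}(R_{j+k})\big).
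\end{equation}

We claim that the vectors $\nabla_RC_\omega(R^0,\epsilon)$ affinely span $\R^G$ for all small $\epsilon\ne0$. Otherwise there are non-zero $\epsilon_i\to0$ and unit vectors $u_i\to u$ such that the directional derivative $\partial_{u_i}C_\omega(R^0,\epsilon_i)$ does not depend on $\omega$.

Fix $j,k$ and letters $a\ne b$. Let $J(R,\epsilon)$ be the mixed second difference of $C_\omega$ over $\omega_j\in\{a,b\}$ and $\omega_{j+k}\in\{1,2\}$, with the other letters fixed. Then $J(R,0)=0$ for all $R$, and $\partial_{u_i}J(R^0,\epsilon_i)=0$. Dividing by $\epsilon_i$ and passing to the limit gives $\partial_u\partial_\epsilon J(R^0,0)=0$.

Since $\nu=2g+1$, the term $(j,k)$ is the only one in \eqref{eq:first} that involves both positions $j$ and $j+k$. Therefore
\[
\partial_\epsilon J(R,0)=R_{jk}\,\delta(R_{j+k})\,\big[\sigma'(x_k^\top w_a(R_j))-\sigma'(x_k^\top w_b(R_j))\big],
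\]
where $\delta(r')=\ell(w_1(r'))-\ell(w_2(r'))$ satisfies $\delta(r)\ne0$. Put $q_a=\partial_u[w_a(R_j)]$ and $\mu_{jk}=\partial_u[R_{jk}\delta(R_{j+k})]$, evaluated at $R^0$. We have shown that
\begin{equation}\label{eq:const}
\mu_{jk}\,\sigma'(x_k^\top w_a)+r_k\,\delta(r)\,(x_k^\top q_a)\,\sigma''(x_k^\top w_a)\quad\text{does not depend on }a .
\end{equation}
Thus $A(x_k;w,q)$ has rank at most $2$ for every $k$, and $q=0$ by (ii). This holds for every $j$. Hence $\partial_u[\delta(R_{j+k})]=0$ and $\mu_{jk}=u_{jk}\delta(r)$. Now \eqref{eq:const} and (i) give $u_{jk}=0$ for all $j,k$. This contradicts $\|u\|=1$ and proves the claim.

Fix a small $\epsilon\ne0$. The constant words $1\cdots1$ and $2\cdots2$ have negative and positive values, so their feature vectors differ. Extend them to $G+1$ words with affinely independent feature vectors, and add any further word. This is possible because $4^\nu\ge G+2$.
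\end{proof}

\begin{lemma}\label{lem:rational}
There is a ridge sum $\psi$, with $G'$ terms say, having a finite set of non-degenerate minima with positive coordinate sums such that their feature vectors affinely span $\R^{G'}$, and their values are rational and include both signs.
\end{lemma}
\begin{proof}
Take the ridge sum and the set $\mathcal A$ of $G+2$ minima from Lemma \ref{lem:span}. Regard functions on $\mathcal A$ as vectors in $\R^{G+2}$. The $G$ ridge functions span a subspace $V$ of dimension $G$, and $\one\notin V$. Choose a basis $\alpha,\beta$ of the linear functionals vanishing on $V$, with $\alpha(\one)=0$.

Let $f(x)=(\sigma(x^\top w))_{w\in\mathcal A}$. By Lemma \ref{lem:indep}(a), the analytic functions $\alpha(f(x))$ and $\beta(f(x))$ are independent. Their ratio is therefore not constant on any ball. So there are $x$ and a coordinate $i$ with $\alpha(f(x))\ne0$ and $\partial_i\big(\beta(f)/\alpha(f)\big)(x)\ne0$. This means that
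\[
V+\R f(x)+\R\one=\R^{G+2}\qquad\text{and}\qquad V+\R f(x)+\R\,\partial_if(x)=\R^{G+2}.
\]
Append the term $\eta\,\sigma(x^\top w)$ with a small $\eta\ne0$. The minima move slightly, and both identities persist. The first says that the new feature vectors affinely span $\R^{G+1}$. By the envelope identity, the second says that the map from the $G+1$ coefficients and the $i$-th coordinate of $x$ to the $G+2$ minimum values has invertible Jacobian. An arbitrarily small further perturbation therefore makes all the values rational. The other properties are open.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
Take $\psi=r^\top\gamma$ from Lemma \ref{lem:rational}. Index its minima by $a\in\mathcal A$, and let $\gamma_a$ and $c_a=r^\top\gamma_a$ be their feature vectors and values. The vector $c$ is rational and has entries of both signs. So the hyperplane $c^\perp\subset\R^{\mathcal A}$ has a basis of rational probability vectors with strictly positive entries. Let $n_0$ be a common denominator of all these entries.

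Let $n$ be a multiple of $n_0$, and consider the ridge sum $\sum_{j=1}^n\psi(w^{(j)})$, which has $nG'$ terms. Call a word $\omega\in\mathcal A^n$ \emph{balanced} if $\sum_jc_{\omega_j}=0$. Each balanced word gives a zero well with feature vector $(\gamma_{\omega_1},\dots,\gamma_{\omega_n})$. Each of the basis vectors is the vector of letter frequencies of a balanced word, and that word contains every letter.

We show that these feature vectors have rank $nG'-1$. Let $(u_1,\dots,u_n)$ be orthogonal to all of them. Given positions $j\ne j'$ and letters $a\ne b$, some balanced word has $a$ at $j$ and $b$ at $j'$. Swapping the two letters gives another balanced word, so
\[
(u_j-u_{j'})^\top(\gamma_a-\gamma_b)=0 .
\]
Since the $\gamma_a$ affinely span, all $u_j$ are equal. The vector $(u_1^\top\gamma_a)_a$ is then orthogonal to the basis of $c^\perp$, so it equals $\lambda c$ for some $\lambda$. It follows that $u_1=\lambda r$. The orthogonal complement is thus the line through $(r,\dots,r)$.

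There are at least two balanced words of length $n_0$, so concatenation gives at least $2^{n/n_0}$ of length $n$. By Lemma \ref{lem:indep}(a), the number $S$ in Proposition \ref{prop:wells} is at least $2^{n/n_0}$. Take $n=n_0\lceil\log_2N\rceil$. Then $S\ge N$, and $nG'\le N$ for all large $N$. The proposition applies to every
\[
1\le m\le N-nG'+(nG'-1)=N-1 .
\]
The input dimension is a constant multiple of $n$.
\end{proof}

\begin{example}[Some exclusion is necessary]
Let $\sigma(t)=e^t$, with one hidden layer of width $N-1$, scalar output and distinct inputs. Suppose that there is a bad basin. A minimizer of $E$ over it is a critical point with residual $r\ne0$. By Lemma \ref{lem:rank}, the output weights are non-zero and $\ker T_1$ is a line. The vanishing of the gradient gives $T_1r=0$ and $T_1(r\circ z)=0$ for each row $z^\top$ of $X$. Hence $r\circ z$ is a multiple of $r$, and all inputs in the support of $r$ coincide. So $r$ has a single non-zero entry, which contradicts $T_1r=0$ because $T_1$ has positive entries. Thus Theorem \ref{thm:exact} fails for $e^t$, although Theorem \ref{thm:regular} applies to it.
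\end{example}

\subsection{Proof of Theorem \ref{thm:deep}}
We first choose the outputs of all layers, and then interpolate an activation.

\textbf{Step 1 (Construction)}: Since $d_h\le N-1$, we can choose $T_h\in\R^{d_h\times N}$, $1\le h\le H$, of full row rank, with $T_h\one=0$ and with distinct non-zero columns. For example, take the first row $(1,\dots,N-1,-N(N-1)/2)$ and complete it to independent rows orthogonal to $\one$.

Given weights $W$, define $Z_h=W_hT_{h-1}$, $a_{H+1}=\one$ and $a_h=W_{h+1}^\top a_{h+1}$. Choose $W$ so that all entries of $Z_1,\dots,Z_H$ are non-zero and pairwise distinct, and no $a_h$ has a zero entry. These conditions exclude only the zero sets of finitely many non-zero polynomials in $W$. Set $Y=W_{H+1}T_H-a_{H+1}\one^\top$.

The gradient of $T\mapsto\frac12\|W_{H+1}T-Y\|^2$ at $T_H$ is $a_H\one^\top\ne0$. So this function has a smaller value at some $\tilde T$. Choose $\rho\ne0$ such that the entries of $\rho Z_H$ differ from all entries of $Z_1,\dots,Z_H$. For any $\Lambda>0$, Hermite interpolation gives a polynomial $\sigma$ with
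\[
\sigma(Z_h)=T_h,\qquad \sigma''\big((Z_h)_{i,n}\big)=\Lambda/(a_h)_i\qquad(1\le h\le H),
\]
\[
\sigma'(Z_1)=0,\qquad\sigma'(Z_h)=\one\one^\top\quad(2\le h\le H),\qquad\sigma(\rho Z_H)=\tilde T .
\]

\textbf{Step 2 (Local minimality)}: Backpropagation gives $\partial E/\partial T_h=a_h\one^\top$ for $1\le h\le H$. It also gives $\partial E/\partial Z_h=a_h\one^\top$ for $2\le h\le H+1$, and $\partial E/\partial Z_1=0$. Since $T_{h-1}\one=0$ for $h\ge2$, the point $W$ is critical.

Let dots denote first derivatives in a direction $\dot W$. They do not depend on $\Lambda$. The second derivative of $E$ in this direction is
\[
Q(\dot W)+\Lambda\sum_{h=1}^H\|\dot Z_h\|^2,\qquad Q(\dot W)=\|\dot Z_{H+1}\|^2+2\sum_{h=2}^{H+1}\big\langle a_h\one^\top,\dot W_h\dot T_{h-1}\big\rangle .
\]
Suppose that $\dot Z_1,\dots,\dot Z_H$ vanish. Then all $\dot T_h$ vanish, and $\dot W_hT_{h-1}=0$ for $h\le H$. Full row rank gives $\dot W_h=0$ for $h\le H$. Hence $Q(\dot W)=\|\dot W_{H+1}T_H\|^2$, which is positive unless $\dot W=0$. So $Q$ is positive wherever the coefficient of $\Lambda$ vanishes on the unit sphere. By compactness, the Hessian is positive definite for large $\Lambda$.

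\textbf{Step 3 (Sub-optimality)}: Replacing $W_H$ by $\rho W_H$ changes $T_H$ to $\tilde T$, which lowers the loss. Thus $W$ is a bad strict local minimum. \qed

\section{Conclusions}\label{sec:end}
We studied the width at which basins disappear. One hidden layer of width $N$ removes them wherever it is placed, and for full-rank inputs no architecture with narrower hidden layers does so for all activations. For a fixed continuous activation, the transition width is asymptotic to $N$ exactly when the activation is regular, and it is at most $N/2+2$ otherwise. For the usual analytic activations it equals $N$ once $N$ is large.

Some questions remain. Our lower bounds hold on open sets of data in growing input dimension, and do not describe typical data. For non-analytic regular activations a gap of $O(\log N)$ is left, and we have not determined the transition width of every exceptional activation. The classification also concerns the bias-free model, since biases give each neuron further freedom.

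\end{document}
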